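\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Ties and Traveling Pulses in Collective Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how often two reinforcement learners tie at Rock-Scissors-Paper. The learners follow the discrete-time stochastic rule of Sato, Akiyama, and Crutchfield, in which only the action played is reinforced. We assume equal adaptation rates, initially empty memories, and no reward for ties. With perfect memory and any finite positive adaptation rate, we prove that almost surely only $(\log n)^{4+o(1)}$ of the first $n$ rounds have a winner. Divided by $(\log n)^4$, their number converges in distribution to an explicit multiple of the squared exit time of planar Brownian motion from a square. The action frequencies almost surely have every point of the simplex as a limit point. The limit law survives memory loss at a rate $\alpha$ with $\alpha n(\log n)^6\to0$, and it has an analogue for cyclic games with $N\ge3$ actions. The proofs rest on an integrable structure. Up to a change of time, the mean-field limit with perfect memory is the periodic Volterra lattice, and the reciprocals of its standard polynomial invariants are supermartingales of the stochastic rule. This forces the agents' memories into a single growing pulse.
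\end{abstract}

\maketitle

\section{Introduction}

Adaptive agents are usually specified by a stochastic rule and then studied through a differential equation. The equation describes what happens over a fixed span of time when the individual updates become small. An actual pair of agents, however, keeps its update size and goes on playing. Its fluctuations can then accumulate and decide the long-run behavior, especially when the equation is conservative.

Sato, Akiyama, and Crutchfield \cite{SAC} built their theory of collective adaptation on a very simple rule. An agent adds each reward to its memory of the action that earned it, and chooses actions with probabilities exponential in these memories. They passed from this rule to coupled replicator equations and studied those equations for Rock-Scissors-Paper (RSP). With perfect memory and unrewarded ties, the orbits stay inside the simplex and their time averages converge to the Nash equilibrium. At that equilibrium one round in three is a tie.

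Here we return to the rule and ask how often the agents themselves tie. They tie almost always. Although a tie earns nothing and changes neither memory, the number of rounds with a winner grows only as the fourth power of the logarithm of time. We find its limit distribution and the mechanism behind it.

\subsection{Related Work}

The rule belongs to the family of choice-reinforcement models \cite{CH}. It is known that updating only the action played puts an extra factor, the probability of that action, into the mean motion. Leslie and Collins \cite{LC} and Kaisers and Tuyls \cite{KT} normalize the update in order to remove this factor. We keep it, and find that for RSP it leads to the integrable lattice of Kac and van Moerbeke and of Manakov \cite{KvM,Man}. This is a different system from the replicator equations of Refs.~\cite{SAC,SAF}, and we make no claim about the integrability of the latter.

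The closest long-run results concern exponential weights with a constant step size, where an agent updates \emph{all} its actions against the opponent's realized move. Bailey, Nagarajan, and Piliouras \cite{BNP} proved that in nondegenerate zero-sum games such agents spend almost all their time near pure strategies. Their theorem does not say which pure profiles are occupied, and it gives no rate. Cauvin, Legacci, and Mertikopoulos \cite{CLM} found a drift toward pure strategies in continuous time with noise. D'Andrea, Gensbittel, and Renault \cite{DGR} gave a necessary condition on the limits of the constant-step process in general games, and left open the case in which agents see only their own reward. For the own-reward rule and the games considered here, we identify the occupied profiles, the rate, and the limit law.

Several of our ingredients have precedents in statistical physics. Itoh \cite{Itoh} used martingales built from Lotka-Volterra invariants to study random collision models. Moving condensates occur in mass-transport models \cite{WE,HMS}, and growth processes on a cycle with exponential rates can localize \cite{CMSV}. The use of Jacobi's triple product to sum Fermi-Dirac variables is familiar from blocking measures \cite{BB}. The passage from a random walk in an exponent to logarithmically slow motion goes back to Sinai \cite{Sinai}. In our case the agents generate that random walk themselves.

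\subsection{Synopsis}

In Sec.~\ref{sec:ring} we write the two agents as one particle system on a ring and derive its macroscopic limit. In Sec.~\ref{sec:pulse} we determine what noise does to the constants of motion and deduce that a single pulse forms. Section~\ref{sec:ties} contains the main results: the limit law, the behavior of time averages, and the effect of weak memory loss. Section~\ref{sec:end} lists questions that remain open. The appendices give the proofs.

\section{Dynamics on a Ring of Actions}
\label{sec:ring}

\subsection{Microscopic Adaptation}

Agents $X$ and $Y$ each have $N\ge3$ actions. Place the $2N$ actions on a ring of \emph{sites} $j\in\Z/2N\Z$, giving the even sites to $X$ and the odd sites to $Y$. In each round both agents pick one of their sites. If they pick neighbors $j$ and $j+1$, then $j+1$ earns $+1$ and $j$ earns $-1$, and we call the round \emph{decisive}. Any other pair is a \emph{tie} and earns $0$. For $N=3$, label site $j$ rock, paper, or scissors according as $j\equiv0,1,2 \pmod 3$. This is the RSP interaction of Ref.~\cite{SAC} with $\epsilon_X=\epsilon_Y=0$.

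The adaptation rule of Ref.~\cite{SAC} is
\begin{equation}
Q_j(\tau+1)=Q_j(\tau)+\frac1T\bigl[\delta_j(\tau)r_j(\tau)-\alpha Q_j(\tau)\bigr],
\qquad Q_j(0)=0 .
\label{rule}
\end{equation}
Here $\delta_j(\tau)$ is $1$ if site $j$ is picked in round $\tau$ and $0$ otherwise, and $r_j(\tau)$ is its reward. Given the past, the agents choose independently, each with probabilities proportional to $e^{\beta Q_j}$. We denote their choice distributions by ${\bf x}$ and ${\bf y}$. The constants $\beta,T\in(0,\infty)$ are common to both agents. \emph{Except in Sec.~\ref{sec:loss} we take $\alpha=0$.}

Define \emph{heights} $h_j$, and variables attached to the \emph{bond} $j$ that joins sites $j$ and $j+1$, by
\begin{equation}
h_j=TQ_j,\qquad g_j=h_j+h_{j+1},\qquad b_j=q^{g_j},\qquad q=e^{\beta/T}>1 .
\end{equation}
The heights are integers with sum zero. A tie changes nothing. In a decisive round some bond $j$ \emph{fires}, moving one unit of height from site $j$ to site $j+1$. This has probability $b_j/Z$, where
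\begin{equation}
Z=\Bigl(\sum_{j\ \rm even}q^{h_j}\Bigr)\Bigl(\sum_{j\ \rm odd}q^{h_j}\Bigr).
\end{equation}
So a round is decisive with probability $p=Z^{-1}\sum_jb_j\in(0,1)$.

We call the decisive rounds \emph{steps} and count them by $t$. Observed at its steps, ${\bf g}$ is a Markov chain started at ${\bf 0}$, with transitions
\begin{equation}
P({\bf g},{\bf g}+{\bf v}_j)=\frac{b_j}{\sum_ib_i},\qquad {\bf v}_j={\bf e}_{j+1}-{\bf e}_{j-1},
\label{chain}
\end{equation}
where the ${\bf e}_j$ are unit vectors. It lives on the lattice $\Lambda$ of integer vectors whose even coordinates and odd coordinates each sum to zero. Since $h_{j+1}-h_{j-1}=g_j-g_{j-1}$, the state ${\bf g}$ determines ${\bf x}$ and ${\bf y}$. Note that firing a bond does not change that bond's own weight $b_j$.

\subsection{Macroscopic Limit}

Let $T\to\infty$ with $\beta$ fixed, set $s=\tau/T$, and allow any initial ${\bf Q}$. The increments in Eq.~(\ref{rule}) are $O(1/T)$ and their mean is a smooth function of ${\bf Q}$. The usual fluid limit \cite{Kurtz} therefore gives, on bounded intervals of $s$,
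\begin{equation}
\dot Q^X_i=x_i\,(A{\bf y})_i,\qquad \dot Q^Y_i=y_i\,(B{\bf x})_i ,
\label{mean}
\end{equation}
where $A$ and $B$ are the reward matrices. Reference~\cite{SAC} averages the reward of an action over the rounds in which that action is chosen. This omits the factors $x_i$ and $y_i$ and produces the replicator equations. Those equations describe agents who also learn from actions they did not take, or who reweight their rewards. The rule as written leads to Eq.~(\ref{mean}).

On the ring, Eq.~(\ref{mean}) reads $\dot Q_j=(b_{j-1}-b_j)/Z$, so that
\begin{equation}
\dot b_j=\frac{\beta}{Z}\,b_j\,(b_{j-1}-b_{j+1}).
\label{volterra}
\end{equation}
The common factor $\beta/Z$ only changes the time, and what remains is the periodic Volterra lattice \cite{KvM,Man}. It conserves the polynomials
\begin{equation}
I_r=\sum_{J}\ \prod_{j\in J}b_j,\qquad r=1,\ldots,N-1,
\end{equation}
where $J$ runs over the sets of $r$ pairwise nonadjacent bonds. In particular $I_1=\sum_jb_j$ is conserved, as are the products of the even and of the odd $b_j$. Thus, on each macroscopic orbit the $b_j$ are bounded above and away from zero, and $p$ is bounded away from zero.

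\section{Constants of Motion, Noise, and Self-Organization}
\label{sec:pulse}

\subsection{Constants of Motion under Noise}

From now on $q>1$ is fixed and arbitrary. The $I_r$ are no longer conserved, but each of them obeys an exact inequality.

\begin{theorem}
\label{thm:super}
For $1\le r\le N-1$, every ${\bf g}\in\Lambda$, and either choice of sign,
\begin{equation}
\sum_j\frac{b_j({\bf g})}{I_r({\bf g}\pm{\bf v}_j)}\le\frac{I_1({\bf g})}{I_r({\bf g})}.
\label{super}
\end{equation}
In particular, $1/I_r({\bf g}(t))$ is a supermartingale. Moreover, $\rho=\sqrt{I_2}/I_1$ satisfies
\begin{equation}
\E\sum_{t\ge0}\rho({\bf g}(t))<\infty .
\label{rho}
\end{equation}
\end{theorem}

(See App.~\ref{app:super}.) The plus sign in Eq.~(\ref{super}) gives the supermartingale. The minus sign bounds the expected number of visits to each state, and this gives Eq.~(\ref{rho}). When $\rho$ is small, no two nonadjacent bonds can both carry an appreciable share of $I_1$. So, while the macroscopic dynamics preserves $\rho$, the noise concentrates all activity at one place on the ring.

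\subsection{Formation of a Single Pulse}

Put $m=2N-2$, and let $\xi$ have the discrete Gaussian law
\begin{equation}
\Prob(\xi=i)=\frac{q^{-i(i-1)/2}}{\sum_{l\in\Z}q^{-l(l-1)/2}},\qquad i\in\Z .
\label{xi}
\end{equation}
This law is symmetric about $1/2$. We write $\sigma^2$ for its variance.

\begin{theorem}
\label{thm:pulse}
Almost surely, all but finitely many steps can be divided into consecutive finite phases, labeled by successive integers $k$, such that only bonds $k-1$ and $k$ (mod $2N$) fire in phase $k$. Let $z_k$ be the height of site $k-1$ at the end of phase $k$, and $t_k$ the number of steps made by then. As $k\to\infty$,
\begin{equation}
z_k\sim-\frac{k}{2m},\qquad t_k\sim\frac{Nk^2}{4(N-1)} .
\label{growth}
\end{equation}
For large $k$, throughout phase $k$, all heights are $O(k)$ and $h_k$ exceeds the other heights of the same agent by at least $k/4$.

Furthermore, for every $\delta>0$ the chain can be constructed together with independent copies $\xi_k$ of $\xi$ so that, with probability at least $1-\delta$,
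\begin{equation}
z_k=z_{k-m}-\xi_k\qquad\mbox{for all large }k .
\label{walks}
\end{equation}
\end{theorem}

(See App.~\ref{app:pulse}.) The memories thus form one tall pulse that is poured from each action into the action that beats it. On average it gains half a unit per phase. The heights it leaves behind form $m$ interlaced independent random walks. These walks all have the same drift, and no restoring force acts on their differences.

\section{Ties}
\label{sec:ties}

\subsection{The Number of Decisive Rounds}

The pulse explains where ties come from. When it sits on site $k$, the owner plays $k$ almost with certainty. The opponent chooses among sites whose heights were left behind earlier, and these differ by amounts of order $\sqrt k$. If the highest of them ties with $k$, the opponent keeps playing it and receives no signal to stop. The wait for a decisive round is then exponential in $\sqrt k$. So $n$ rounds allow about $(\log n)^2$ phases, and by Eq.~(\ref{growth}) these contain about $(\log n)^4$ steps.

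To state this precisely, take two independent families, each consisting of $N-1$ independent standard Brownian motions started at $0$. The \emph{spread} of a family is its maximum minus its minimum. Let $\Theta_N$ be the first time that either family has spread $1$.

\begin{theorem}
\label{thm:main}
Let $N\ge3$ and $q>1$, and let $D_n$ be the number of decisive rounds among the first $n$. Then $D_n=(\log n)^{4+o(1)}$ almost surely, and
\begin{equation}
\frac{D_n}{(\log n)^4}\ \longrightarrow\ \frac{N(N-1)}{(\sigma\log q)^4}\,\Theta_N^2
\qquad\mbox{in distribution.}
\label{law}
\end{equation}
\end{theorem}

The proof is in App.~\ref{app:wait}. Since $p$ stays away from zero on every macroscopic orbit, the limits of slow adaptation and of long time do not commute.

\subsection{Example: Rock-Scissors-Paper}

For $N=3$, the time $2\Theta_3$ is distributed as the exit time of planar Brownian motion from the square $[-1,1]^2$, starting at its center. The limit in Eq.~(\ref{law}) is $6\Theta_3^2/(\sigma\log q)^4$, with
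\begin{equation}
\Prob(\Theta_3>s)=\left[\frac4\pi\sum_{l\ge0}\frac{(-1)^l}{2l+1}\,
e^{-(2l+1)^2\pi^2s/4}\right]^2 .
\end{equation}
Here $p=1-{\bf x}\cdot{\bf y}$, and L\'evy's conditional Borel-Cantelli lemma gives $\sum_{\tau<n}p(\tau)\sim D_n$. Hence, for any fixed tolerance, ${\bf x}$ and ${\bf y}$ are close to the \emph{same} pure action in all but $(\log n)^{4+o(1)}$ of the first $n$ rounds. Either agent would gain by deviating in all of these rounds.

One might still expect the Nash equilibrium to reappear in time averages, since the pulse visits the three actions in turn. It does not.

\begin{theorem}
\label{thm:avg}
Let $N=3$, and let $\bar{\bf x}(n)$ and $\bar{\bf y}(n)$ be the frequencies of the agents' actions in the first $n$ rounds. Almost surely $\bar{\bf x}(n)-\bar{\bf y}(n)\to0$, and every point of the simplex is a limit point of $\bar{\bf x}(n)$.
\end{theorem}

(See App.~\ref{app:avg}.) The reason is that, again and again, a few phases last much longer than the whole preceding history.

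\subsection{Weak Memory Loss}
\label{sec:loss}

With $\alpha>0$, memories fade over about $T/\alpha$ rounds. The limit law holds up to that time, apart from a logarithmic factor.

\begin{theorem}
\label{thm:loss}
Fix $N\ge3$, $\beta$, and $T$, and let the agents play $n$ rounds with memory loss rate $\alpha=\alpha_n$. If $\alpha_n\,n(\log n)^6\to0$, then Eq.~(\ref{law}) still holds.
\end{theorem}

The proof is in App.~\ref{app:loss}.

\section{Concluding Remarks}
\label{sec:end}

We followed the microscopic adaptation rule of Ref.~\cite{SAC} to infinite time in a cyclic game. Its mean motion is integrable. The noise turns the reciprocals of the invariants into supermartingales and selects a single pulse, and the random heights behind the pulse trap the agents in ever longer runs of ties. Two competitors thus come to act alike, although acting alike is never rewarded.

Three questions remain open. First, Theorem~\ref{thm:loss} says nothing about the stationary regime at a fixed $\alpha>0$. It would be interesting to know whether, and how fast, the stationary fraction of decisive rounds vanishes as $\alpha\to0$.

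Second, our proof that a pulse forms uses equal adaptation rates and unrewarded ties. Unlike the replicator equations, Eq.~(\ref{rule}) is sensitive to adding a constant to the rewards, so other reward schemes need their own analysis.

Finally, in games where each action beats several others, more of the opponent's heights are updated while the pulse rests on one site. We do not know whether ties still dominate there.

\appendix

\section{Constants of Motion}
\label{app:super}

Here we prove Theorem~\ref{thm:super}. In the appendices, $C$ denotes constants that depend only on $N$ and $q$. Constants implied by $O(\cdot)$ in almost sure statements may be random.

Fix $r$ and write $I=I_r({\bf g})$. Let $F_j$ be the sum of $\prod_{i\in J}b_i$ over the sets $J$ of $r-1$ pairwise nonadjacent bonds that avoid $j-1,j,j+1,j+2$. For $r=1$ this means $F_j=1$. Adding $j$ or $j+1$ to such a set gives distinct terms of $I$, so
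\begin{equation}
(b_j+b_{j+1})F_j\le I .
\label{sub}
\end{equation}

Firing bond $j$ changes only those terms of $I$ that contain exactly one of $b_{j+1}$ and $b_{j-1}$. These two groups of terms sum to $b_{j+1}F_j$ and $b_{j-1}F_{j-1}$, and they are multiplied by $q$ and $1/q$, respectively. Therefore
\begin{equation}
\frac{I_r({\bf g}+{\bf v}_j)}{I}=1+u_j-w_{j-1},\qquad
u_j=(q-1)\frac{b_{j+1}F_j}{I},\qquad
w_j=\frac{q-1}{q}\,\frac{b_jF_j}{I}<1 .
\label{change}
\end{equation}
Since $u_j,w_{j-1}\ge0$,
\[
\frac{1}{1+u_j-w_{j-1}}-1=\frac{w_{j-1}-u_j}{1+u_j-w_{j-1}}
\le\frac{w_{j-1}}{1-w_{j-1}}-\frac{u_j}{1+u_j}.
\]
Multiply by $b_j$ and sum. Shifting the index in the first term and using $b_ju_j=q\,b_{j+1}w_j$, we get
\[
\sum_jb_j\left[\frac{I}{I_r({\bf g}+{\bf v}_j)}-1\right]
\le\sum_jb_{j+1}w_j\left[\frac1{1-w_j}-\frac q{1+u_j}\right].
\]
The last bracket is nonpositive exactly when $u_j+qw_j\le q-1$, which is Eq.~(\ref{sub}). This proves Eq.~(\ref{super}) with the plus sign. The reflection $j\mapsto-j$ preserves $I_r$ and sends ${\bf v}_j$ to $-{\bf v}_{-j}$, which gives the minus sign. At ${\bf g}={\bf 0}$ all $F_j$ equal some $F>0$ and $I_r(\pm{\bf v}_j)=I+(q+q^{-1}-2)F>I$. So the inequality is strict there.

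Now consider the measure $\mu_r=I_1/I_r$ on $\Lambda$. Because $b_j({\bf g}-{\bf v}_j)=b_j({\bf g})$,
\[
(\mu_rP)({\bf g})=\sum_j\frac{b_j({\bf g})}{I_r({\bf g}-{\bf v}_j)} .
\]
Hence $\mu_r\ge\mu_rP+c\,1_{\{{\bf 0}\}}$ for some $c>0$. Iterating this inequality shows that the expected number of visits, $G({\bf g})=\sum_tP^t({\bf 0},{\bf g})$, is at most $\mu_r({\bf g})/c$. The geometric mean of the bounds for $r=1$ and $r=2$ gives $G\le C\sqrt{I_1/I_2}$. Consequently
\[
\E\sum_t\rho({\bf g}(t))=\sum_{{\bf g}\in\Lambda}G({\bf g})\rho({\bf g})
\le C\sum_{{\bf g}\in\Lambda}I_1({\bf g})^{-1/2}.
\]
A point of $\Lambda$ with largest coordinate $M$ has all its coordinates in $[-NM,M]$ and has $I_1\ge q^M$. The number of such points is polynomial in $M$, so the sum converges. \hfill$\Box$

\section{The Pulse}
\label{app:pulse}

Here we prove Theorem~\ref{thm:pulse}. The construction also keeps track of waiting times, which are needed later.

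\subsection{Phases}

Call a state \emph{sharp} if $\rho\le\rho_0=1/(4Nq^2)$, and call a bond \emph{weak} if $b_j\le\sqrt{I_2}$. If two distinct bonds $i,j$ are nonadjacent and $b_i\le b_j$, then $i$ is weak. In a sharp state, a weak bond satisfies
\begin{equation}
b_j\le\rho I_1\le2N\rho\max_ib_i\le\frac{1}{2q^2}\max_ib_i .
\label{weak}
\end{equation}
We say that a sharp state is \emph{in phase $k$} if the largest weight is attained at bond $k-1$ or $k$, and
\begin{equation}
g_{k+1}<g_{k-1},\qquad g_{k-2}\le g_k .
\label{phase}
\end{equation}
Bonds $k-1$ and $k$ are then called \emph{active}.

\begin{lemma}
\label{lem:phase}
(a) Every sharp state is in some phase. (b) In phase $k$ all inactive bonds are weak, so the probability that one of them fires at the next step is at most $2N\rho$. (c) Suppose that an active bond fires in phase $k$ and that the new state is sharp. The new state is in phase $k$ if $g_{k+1}<g_{k-1}$ still holds, and in phase $k+1$ otherwise.
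\end{lemma}

\emph{Proof}: (a) Let $j$ be a bond of largest weight. If $g_{j+1}<g_{j-1}$, take $k=j$. Otherwise take $k=j+1$, noting that $g_{j+2}<g_j$ because bond $j+2$ is weak.

(b) Bonds $k+1$ and $k-2$ are weak by Eq.~(\ref{phase}). The other inactive bonds are adjacent to neither active bond, and one of the active bonds has the largest weight.

(c) A step changes each weight by at most a factor $q$. By (b) and Eq.~(\ref{weak}), the largest weight is still attained only at $k-1$ or $k$. Neither active bond decreases $g_k-g_{k-2}$, which settles the first case. If now $g_{k+1}\ge g_{k-1}$, the largest weight is attained only at $k$. So $g_{k+2}<g_k$, and the state is in phase $k+1$. \hfill$\Box$

Fix a step $t_0$. If ${\bf g}(t_0)$ is sharp, give it a phase $k_0\in\{0,\ldots,2N-1\}$ by (a), and continue the integer labels by (c) for as long as possible. Let $\Omega$ be the event that, from $t_0$ on, every state is sharp and only active bonds fire. By Markov's inequality, part (b), and Eq.~(\ref{rho}),
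\begin{equation}
1-\Prob(\Omega)\le(\rho_0^{-1}+2N)\,\E\sum_{t\ge t_0}\rho({\bf g}(t))\longrightarrow0
\qquad(t_0\to\infty).
\label{omega}
\end{equation}
It is therefore enough to prove almost sure statements on $\Omega$, for each $t_0$.

\subsection{Independent Variables}

In phase $k$, put $d=g_k-g_{k-1}=h_{k+1}-h_{k-1}$. Either active bond raises $d$ by exactly one. Given that an active bond fires, it is bond $k-1$ with probability $1/(1+q^d)$.

For $k\ge0$ and $d\in\Z$, take independent variables $\eta_{k,d}\in\{0,1\}$ and $\omega_{k,d}$, where $\Prob(\eta_{k,d}=1)=1/(1+q^d)$ and $\omega_{k,d}$ is exponential with mean one. We refer to the variables with a given $k$ as \emph{row} $k$. From step $t_0$ until $\Omega$ is violated, generate the process at a state labeled $(k,d)$ as follows.
\begin{itemize}
\item The number of rounds up to and including the next decisive one is $\lceil\omega_{k,d}/|\log(1-p)|\rceil$. This is geometric with success probability $p$.
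\item A separate coin, with the correct probability, decides whether an active bond fires.
\item If so, bond $k-1$ fires when $\eta_{k,d}=1$ and bond $k$ fires when $\eta_{k,d}=0$.
\end{itemize}
All other choices use separate randomness. No pair $(k,d)$ is used twice, so the process has the correct law.

Call $(k,d)$ \emph{exceptional} if $d\ge0$ and $\eta_{k,d}=1$, or if $d<0$ and $\eta_{k,d}=0$. This has probability $1/(1+q^{|d|})$. By Borel-Cantelli, each row has finitely many exceptional pairs, and those in row $k$ have $|d|=O(\log k)$. Let $\xi_k$ be the number of exceptional pairs in row $k$ with $d\ge0$, minus the number with $d<0$. The $\xi_k$ are independent. By Jacobi's triple product identity,
\[
\E\,u^{\xi_k}\ \propto\ \prod_{d\ge0}(1+uq^{-d})\prod_{d\ge1}(1+u^{-1}q^{-d})
\ \propto\ \sum_{i\in\Z}u^iq^{-i(i-1)/2},
\]
so they have the law in Eq.~(\ref{xi}).

On $\Omega$ every phase ends. Indeed, bond $k-1$ leaves $g_{k+1}-g_{k-1}$ unchanged, bond $k$ raises it by two, and only bond $k$ fires once $d$ is large. Let $\ell_k$ be the value of $g_k-g_{k-1}$ just after the last step of phase $k$. At that moment $g_{k+1}-g_{k-1}\in\{0,1\}$, bond $k$ has the largest weight, and bond $k-1$ is weak. Hence $q^{-\ell_k}\le2N\rho$ at that state, by Eq.~(\ref{weak}). Also, for $k>k_0$, phase $k$ uses the consecutive values of $d$ that start at $-\ell_{k-1}$ or $-\ell_{k-1}+1$ and end at $\ell_k-1$.

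The event that $\Omega$ holds, $k>k_0$, and $(k,d)$ is never used does not depend on $\eta_{k,d}$. So the expected number of unused exceptional pairs with $k>k_0$, counted on $\Omega$, is at most
\[
\E\Bigl[1_\Omega\sum_{k>k_0}\ \sum_{d\ \rm unused}q^{-|d|}\Bigr]
\le C\,\E\Bigl[1_\Omega\sum_{k\ge k_0}q^{-\ell_k}\Bigr]
\le 2NC\,\E\sum_t\rho({\bf g}(t))<\infty .
\]
Thus, almost surely on $\Omega$, every sufficiently late phase uses all the exceptional pairs in its row.

\subsection{Heights}

Only sites $k-1$, $k$, and $k+1$ change in phase $k$. Site $k-1$ then keeps the height $z_k$ until phase $k+m$ begins. So phase $k$ starts with $h_{k+1}=z_{k-m}$, and throughout it
\begin{equation}
h_{k-1-i}=z_{k-i},\qquad i=1,\ldots,m-1 .
\label{frozen}
\end{equation}
For large $k$, the number of times that bond $k$ has fired in phase $k$ on reaching $d$ is $a_{k,d}=\sum_{d'<d}(1-\eta_{k,d'})$. Therefore
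\begin{equation}
h_{k+1}=z_{k-m}+a_{k,d},\qquad h_{k-1}=z_{k-m}+a_{k,d}-d .
\label{moving}
\end{equation}
At $d=\ell_k$ we have $a_{k,d}=d-\xi_k$, which proves Eq.~(\ref{walks}). The strong law of large numbers then gives $z_k\sim-k/(2m)$.

The heights sum to zero, so at the end of phase $k$ we have $g_k=-(z_k+\cdots+z_{k-m+1})\sim k/2$. At the same moment,
\begin{equation}
2\ell_k+O(1)=2g_k-g_{k-1}-g_{k+1}=g_k-h_{k-1}-h_{k+2}
\sim\frac{m+2}{2m}\,k=\frac{Nk}{2(N-1)} .
\label{ell}
\end{equation}
Phase $k$ has $\ell_{k-1}+\ell_k+O(1)$ steps. Summing over phases gives the formula for $t_k$ in Eq.~(\ref{growth}).

Finally, $2a_{k,d}-d=|d|+O(\log k)$ uniformly in $d$. Equations (\ref{frozen}) and (\ref{moving}) and the zero sum then give $h_k=(m+1)k/(2m)-|d|+o(k)$. So $h_k$ exceeds each height in Eq.~(\ref{frozen}) by
\[
\frac{m+2}{2m}\,k-|d|+o(k)\ \ge\ \frac{m+2}{4m}\,k+o(k),
\]
which is more than $k/4$ for large $k$. The same formulas show that all heights are $O(k)$. \hfill$\Box$

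\section{Waiting Times}
\label{app:wait}

Here we prove Theorem~\ref{thm:main}, using the construction of App.~\ref{app:pulse}. Let $L_k$ be the number of rounds in phase $k$, and $n_k$ the total number of rounds played by its end. Define
\begin{equation}
V_k=\sum_{i=1}^{N-2}q^{\,z_{k-2i}-z_{k-m}},\qquad
f_{k,d}=\frac{q^{-a_{k,d}}}{1+q^{-d}},\qquad
W_k=\sum_{d\in\Z}\omega_{k,d}f_{k,d}.
\end{equation}
The pairs $(\xi_k,W_k)$ depend only on row $k$, so they are independent and identically distributed.

\begin{lemma}
\label{lem:wait}
We have $\E W_k<\infty$ and, almost surely, $\log W_k=O(\log k)$. Almost surely on $\Omega$,
\begin{equation}
L_k=(1+o(1))\,V_kW_k+O(k^2).
\label{L}
\end{equation}
\end{lemma}

\emph{Proof}: Put $\theta=(1+q^{-1})/2<1$. For $d\le0$ we have $f_{k,d}\le q^{-|d|}\le\theta^{|d|}$. For $d>0$ we have $\E f_{k,d}\le\theta^d$, because each of $\eta_{k,0},\ldots,\eta_{k,d-1}$ vanishes with probability at least $1/2$. Thus $\E W_k<\infty$. By Markov's inequality and Borel-Cantelli, for all large $k$ we have $W_k\le k^2$, and the terms with $|d|\ge k/4$ contribute at most $\theta^{k/8}$.

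Also $W_k\ge\omega_{k,0}q^{-a_{k,0}}/2$, where $\omega_{k,0}\ge k^{-2}$ eventually and $a_{k,0}=O(\log k)$. So $\log W_k=O(\log k)$. By Eq.~(\ref{ell}), late phases use every $d$ with $|d|<k/4$. The unused terms therefore contribute $o(W_k)$.

In phase $k$, Lemma~\ref{lem:phase}(b) and $\rho\to0$ give $I_1=(1+o(1))\,q^{h_k}(q^{h_{k-1}}+q^{h_{k+1}})$. The lead of site $k$ and Eq.~(\ref{frozen}) give
\[
Z=(1+o(1))\,q^{h_k}\Bigl(q^{h_{k-1}}+q^{h_{k+1}}+\sum_{i=1}^{N-2}q^{z_{k-2i}}\Bigr).
\]
With Eq.~(\ref{moving}), we obtain $1/p=(1+o(1))(1+V_kf_{k,d})$, uniformly over the phase. Since $1/p-1\le1/|\log(1-p)|\le1/p$, the wait at $(k,d)$ differs from $\omega_{k,d}/p$ by at most $1+\omega_{k,d}$. The phase has $O(k)$ steps, and its $\omega_{k,d}$ are $O(\log k)$ by Borel-Cantelli. Summing over its steps gives Eq.~(\ref{L}). \hfill$\Box$

Define centered walks and their record spread by
\[
\zeta_k=-\!\!\sum_{\substack{0\le i\le k\\ i\equiv k\ ({\rm mod}\ m)}}\!\!\bigl(\xi_i-\tfrac12\bigr),
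\qquad
R_k=\max_{m\le i\le k}\ {\rm spread}(\zeta_{i-2},\zeta_{i-4},\ldots,\zeta_{i-m}).
\]
The residue classes modulo $m$ give $m$ independent walks with step variance $\sigma^2$. The even classes and the odd classes form two families of $N-1$ walks. Donsker's theorem and Brownian scaling give
\begin{equation}
\frac{R_k}{\sigma\sqrt{k/m}}\longrightarrow\Theta_N^{-1/2}\qquad\mbox{in distribution.}
\label{donsker}
\end{equation}
The law of $\Theta_N$ has no atoms, since at a fixed time a spread equals $1$ with probability zero.

We also have $R_k=k^{1/2+o(1)}$ almost surely. The upper bound follows from the law of the iterated logarithm. For the lower bound, apply the central limit theorem to blocks of $l^{1-2\delta}$ steps. It shows that the difference of two of the walks stays within $l^{1/2-\delta}$ of zero for $l$ steps with probability at most $\exp(-cl^{2\delta})$, which is summable.

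On $\Omega$, Eq.~(\ref{walks}) gives $z_k=\zeta_k-k/(2m)+O(1)$. So, up to $O(1)$, the quantity $\log_q(1+V_i)$ is the distance of walk $i \bmod m$ below the highest walk of its family. Every walk takes this role once in any $m$ consecutive phases, and the steps up to index $k$ are $O(\log k)$. Lemma~\ref{lem:wait} and $L_i\ge1$ now give, almost surely on $\Omega$,
\begin{equation}
\log_qn_k=\max_{i\le k}\log_q(1+V_i)+O(\log k)=R_k+O(\log k).
\label{nk}
\end{equation}

Let $\nu(t)$ be the round in which step $t$ occurs. By Eq.~(\ref{growth}), this step belongs to a phase $k(t)$ with $k(t)/m\sim\sqrt{t/(N(N-1))}$. Hence $\log\nu(t)=t^{1/4+o(1)}$ almost surely, which is equivalent to $D_n=(\log n)^{4+o(1)}$.

For the limit law, note that the rescaled process $R$ converges to a continuous process. Replacing $k(t)$ by its deterministic asymptotic value therefore changes $R_{k(t)}$ by $o(t^{1/4})$ in probability on $\Omega$. Combining Eqs.~(\ref{donsker}) and (\ref{nk}), and then letting $t_0\to\infty$ in Eq.~(\ref{omega}), we find
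\[
\frac{\log_q\nu(t)}{\sigma\,[\,t/(N(N-1))\,]^{1/4}}\longrightarrow\Theta_N^{-1/2}
\qquad\mbox{in distribution.}
\]
For $s>0$, take $t=\lceil sN(N-1)(\sigma^{-1}\log_qn)^4\rceil$. Then $\Prob(D_n\ge t)=\Prob(\nu(t)\le n)\to\Prob(\Theta_N^2\ge s)$, which is Eq.~(\ref{law}). \hfill$\Box$

\section{Time Averages}
\label{app:avg}

Here we prove Theorem~\ref{thm:avg}, so $N=3$ and $m=4$. The agents play the same action in every tie. Each coordinate of $\bar{\bf x}(n)-\bar{\bf y}(n)$ is thus at most $D_n/n\to0$ in absolute value.

\emph{Reduction to the rows.} Work on $\Omega$. In a round of phase $k$, the conditional probability that the owner of site $k$ plays it tends to one. By the strong law for bounded martingale differences, the owner fails to do so in only $o(n)$ of the first $n$ rounds. So, up to $o(1)$, $\bar{\bf x}(n_k)$ is obtained by giving weight $L_i$ to action $i \bmod 3$, for each phase $i\le k$, and normalizing.

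Define $\chi_0=\chi_1=0$ and $\chi_{i+2}=-\chi_i-(\xi_i-\frac12)$. By Eq.~(\ref{walks}), the sequence $\log_qV_i=z_{i-2}-z_{i-4}$ satisfies $\log_qV_{i+2}=-\log_qV_i-\xi_i$ for large $i$. Hence $V_i=\kappa_iq^{\chi_i}$ for large $i$, where $\kappa_i>0$ is a random sequence of period four. By Eq.~(\ref{nk}), $n_k/k^3\to\infty$. Equation~(\ref{L}) therefore lets us replace the weights $L_i$ by
\begin{equation}
\kappa_i\,q^{\chi_i}W_i,\qquad 0\le i\le k .
\label{weights}
\end{equation}

\emph{The past at record times.} Let $\mathcal F_k$ be generated by the rows before row $k$. Then
\[
H_k=\max(|\chi_k|,|\chi_{k+1}|),\qquad \Gamma_k=q^{-H_k}\sum_{i<k}q^{\chi_i}W_i
\]
are $\mathcal F_k$-measurable. We claim that $\liminf_k\Gamma_k<\infty$ almost surely.

Put $c_i=q^{\chi_i}+q^{-\chi_i}$ and $\gamma=\E q^{\xi-1/2}-1>0$. By the symmetry of $\xi$, we have $\E[c_{i+2}\,|\,\mathcal F_i]=(1+\gamma)c_i$. So $c_k+c_{k+1}-\gamma\sum_{i<k}c_i$ is a martingale. For an integer $H\ge1$, let $K$ be the first $k$ with $|\chi_{k+1}|\ge H$. This is an almost surely finite stopping time.

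Equation~(\ref{xi}) gives $\Prob(\xi=j+l)\le q^{-l(l+1)/2}\,\Prob(\xi=j)$ for $j\ge1$ and $l\ge0$, and symmetrically in the lower tail. So the overshoot of $|\chi_{K+1}|$ over $H$ has exponential moments bounded uniformly in $H$, and $\E c_{K+1}\le Cq^H$. Optional stopping at $\min(K,k)$, followed by $k\to\infty$, gives $\E\sum_{i<K}c_i\le Cq^H$.

Since $W_i$ is independent of $\mathcal F_i$ and has finite mean, $\E\Gamma_K$ is bounded uniformly in $H$. As $H\to\infty$ we have $K\to\infty$, and Fatou's lemma proves the claim.

\emph{Three long phases.} Fix an interior point $\boldsymbol\pi$ of the simplex and an integer $M\ge1$. Given $\mathcal F_k$, continue $\chi_k,\chi_{k+1}$ by the noiseless recursion $\chi^0_{i+2}=-\chi^0_i$. There is a $j\in\{k,\ldots,k+3\}$ with $\chi^0_i=H_k$ for all $i\equiv j\pmod 4$. Call $j+4$, $j+8$, and $j+12$ \emph{special}. These three indices correspond to the three different actions, and they have the same $\kappa_i$.

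By prescribing $\xi_k,\ldots,\xi_{k+15}$ within a finite set that depends only on $M$, we can arrange that $|\chi_i-\chi_i^0-M|\le1$ for the special $i$, and $|\chi_i-\chi^0_i|\le1$ for the other $i\in[k,k+15]$. Require in addition that $W_i\le1$ for these other indices, and that
\[
\bigl|q^{\chi_i-H_k-M}W_i-\pi_{i\bmod3}\bigr|<1/M\qquad\mbox{for the special }i .
\]
Given the $\eta$s of its row, $W_i$ is a sum of independent exponentials with positive summable coefficients. It therefore falls in every open subinterval of $(0,\infty)$ with positive probability. All $\chi_i$ lie in $\frac12\Z$, so only finitely many combinations of requirements occur. Hence the conditional probability of meeting them is bounded below by a positive number that depends only on $q$, $\boldsymbol\pi$, and $M$.

Apply the conditional Borel-Cantelli lemma along each residue class of $k$ modulo $16$. It shows that, almost surely, for each integer $\Gamma>\liminf_k\Gamma_k$ the requirements are met for infinitely many $k$ with $\Gamma_k\le\Gamma$. For such $k$, the weights (\ref{weights}) up to index $k+15$, once normalized, differ from $\boldsymbol\pi$ by $O(1/M+q^{-M})$. The implied constant depends on $\Gamma$ and $\kappa$ but not on $M$. Let $M\to\infty$, and let $\boldsymbol\pi$ range over a countable dense set. The set of limit points is closed, so it is the whole simplex. \hfill$\Box$

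\section{Memory Loss}
\label{app:loss}

Here we prove Theorem~\ref{thm:loss}. Let ${\bf h}$ and ${\bf h}'$ be the heights without and with memory loss. The outcome of a round is either a tie or the bond that fires. Couple the two processes round by round so that their outcomes agree with the largest possible probability. While the outcomes agree, $\boldsymbol\Delta={\bf h}'-{\bf h}$ satisfies
\[
\boldsymbol\Delta(\tau+1)=(1-\alpha/T)\,\boldsymbol\Delta(\tau)-(\alpha/T)\,{\bf h}(\tau).
\]
For large $n$ we have $\alpha\le T$, and so $\|\boldsymbol\Delta(\tau)\|_\infty\le(\alpha n/T)\max_{\tau'<\tau}\|{\bf h}(\tau')\|_\infty$ for $\tau\le n$.

Fix $K$. Stop at the first round at which the process without memory loss has $D_\tau>K(\log n)^4$ or $\|{\bf h}(\tau)\|_\infty>K(\log n)^2$. By Theorem~\ref{thm:pulse}, $\sup_\tau\|{\bf h}(\tau)\|_\infty/\sqrt{1+D_\tau}$ is almost surely finite. By Theorem~\ref{thm:main}, $D_n/(\log n)^4$ is tight. So the probability of stopping by round $n$ tends to zero as $K\to\infty$, uniformly in large $n$.

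Before stopping or disagreement, the two firing probabilities of each bond differ by a factor $1+O(K\alpha n(\log n)^2)$, with a deterministic constant. The conditional probability of a first disagreement in round $\tau$ is therefore $O(K\alpha n(\log n)^2)\,p(\tau)$. The expected sum of $p(\tau)$ until stopping equals the expected number of decisive rounds until then, which is at most $K(\log n)^4+1$. Hence the probability of a disagreement before stopping, within the first $n$ rounds, is $O(K^2\alpha n(\log n)^6)\to0$. Letting $K\to\infty$ shows that the two values of $D_n$ agree with probability tending to one. \hfill$\Box$

\end{document}
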